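\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,square]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\bbE}{\mathbb E}
\newcommand{\bbR}{\mathbb R}
\newcommand{\cO}{\mathcal O}
\newcommand{\sA}{\mathsf A}
\newcommand{\sB}{\mathsf B}
\newcommand{\sD}{\mathsf D}
\newcommand{\sE}{\mathsf E}
\newcommand{\sY}{\mathsf Y}

\title{Last-iterate bounds for shuffle-once SGD break down after logarithmically many passes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For convex smooth losses with a common minimizer, one pass of constant-stepsize SGD through $n$ shuffled components ends with expected error $\widetilde\cO(1/n)$. We determine how long this guarantee survives when the shuffle is kept for further passes. After $K=o(\log n)$ passes, the error is still at most $n^{-1+o(1)}$. This range cannot be extended. We construct consistent least-squares problems whose error after $K$ passes is $e^{\Omega(K)}/n$ for large $K\le\log n$, and at least $n^{-\varepsilon}$ after $\cO_\varepsilon(\log n)$ passes. The lower bounds hold for every order of the components.
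\end{abstract}

\section{Introduction}
Suppose that $f(\,\cdot\,;1),\dots,f(\,\cdot\,;n)$ are convex and $\beta$-smooth on $\bbR^d$ and share a minimizer. To minimize their mean
\begin{equation*}
F(x)=\frac1n\sum_{z=1}^n f(x;z),
\end{equation*}
stochastic gradient descent (SGD) takes the steps
\begin{equation}\label{eq:sgd}
x_t=x_{t-1}-\eta\nabla f(x_{t-1};z_t),\qquad t=1,\dots,T.
\end{equation}
Under \textit{shuffle-once} (SO) sampling, a uniform permutation of $[n]$ is drawn and then traversed $K$ times, so that $T=nK$. Under \textit{random reshuffling} (RR), every pass has its own permutation. The two rules agree when $K=1$.

Zhong and Zhou~\cite{ZZ} recently proved that, for any fixed $\eta\in(0,2/\beta)$, the expected last-iterate error within one pass is $\cO((\log T)^3/(T\log\log T))$. Their gradient estimate requires only that the law of $(z_1,\dots,z_T)$ be invariant under cyclic shifts. SO has this invariance for every $K$, which suggests that the restriction to one pass might be removable. We show that it is not. Logarithmically many further passes can undo almost all of the guarantee, and fewer passes cannot.

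\subsection{Summary of contributions}
Theorem~\ref{thm:lower} gives least-squares problems on which the error at the end of pass $K$ exceeds $1/n$ by a factor exponential in $K$. It reaches $n^{-\varepsilon}$ with $K=\cO_\varepsilon(\log n)$, whichever permutation is drawn. Theorem~\ref{thm:upper} proves the bound $n^{-1+o(1)}$ for all smooth convex losses when $K=o(\log n)$. The transition therefore occurs at $K\asymp\log n$. It is specific to the last iterate, since the averaged iterate has error $\cO(K/n)$.

For the lower bound, we make SGD simulate a Gibbs sampler that searches for the end of the permutation. Each stage of the search narrows a window by a large factor and succeeds with a probability that does not depend on this factor.

\subsection{Related work}
\noindent{\bf Last-iterate SGD bounds.} For sampling with replacement under interpolation, Schliserman and Koren~\cite{SK} improved the bound of~\cite{Attia} to $\cO((\log T)^3/T)$. For quadratics the rate is $\cO(1/T)$~\cite{DD,SK}. Our Lemma~\ref{lem:onepass} is a local form of the dyadic argument of~\cite{SK,ZZ}, which builds on suffix averaging~\cite{SZ}.

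\medskip\noindent{\bf Shuffling over several passes.} Under interpolation, RR has error $\cO(1/(\eta T))$ for the averaged iterate~\cite{Liu}. The same holds for the last iterate if the stepsize is reduced by a logarithm~\cite{CZ}. For SO, the convex guarantees in~\cite{MKR,LZ} require $\eta=\cO(1/(n\beta))$. The SO lower bounds of~\cite{SS20,SS21} are driven by gradient noise at the minimizer. Without noise, Liu~\cite{Liu} proves $\Omega(1/(\eta T))$ for any shuffling rule, and De Sa et al.~\cite{DeSa} compute the decay of SO on Gaussian data. We know of no earlier lower bound of this kind that increases with $K$. Constant error is possible when an adversary chooses the order~\cite{Evron}; in our examples all orders are equally bad. The swap coupling in Section~\ref{sec:comp} is standard~\cite{NJN,KLMS}.

\medskip\noindent{\bf Gibbs samplers and scan order.} The view of Gibbs updates as orthogonal projections is classical~\cite{DKS}, and a fixed scan is known to produce directed motion~\cite{He}. Our single particle in Lemma~\ref{lem:particle} is closely related to the permutation-invariant quadratic that Sun and Ye~\cite{SY} use to slow down cyclic coordinate descent. The new ingredient is a two-particle search that can be repeated at successively smaller scales.

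\section{Main results}
\subsection{Problem setup}
Let $x^\ast$ minimize every $f(\,\cdot\,;z)$, let $x_0$ be deterministic, and put $R=\|x_0-x^\ast\|$. Given a permutation $\pi$ of $[n]$, we run~\eqref{eq:sgd} with
\begin{equation*}
z_{(k-1)n+i}=\pi(i),\qquad 1\le i\le n,\quad 1\le k\le K.
\end{equation*}
The last iterate $x_T$, with $T=nK$, is always taken at the end of a pass. Expectations refer to a uniform $\pi$. We fix
\begin{equation*}
\alpha=\eta\beta\in(0,2),
\end{equation*}
and write $C$ for constants that depend only on $\alpha$.

A \textit{projection problem} is one in which the losses are a common multiple of the squared distances to $n$ linear subspaces. It is a consistent least-squares problem. When $\eta=1/\beta$, SGD on our examples is exactly the cyclic projection, or block Kaczmarz, method.

\subsection{Main results}
\begin{theorem}\label{thm:lower}
Fix $\alpha\in(0,2)$ and $\varepsilon\in(0,1)$. There are constants $C=C(\alpha)$ and $C_\varepsilon=C(\alpha,\varepsilon)$ such that, in each case below, some $\beta$-smooth projection problem in dimension $\cO(n^3\log n)$, with $R>0$, satisfies the stated bound for every permutation $\pi$.
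\begin{enumerate}
\item[(a)] If $C\le K\le n^{1/C}$, then
\begin{equation*}
F(x_{nK})-F(x^\ast)\ge\frac{\beta R^2}{n}\exp\Big(\frac{\min\{K,\log n\}}{C}\Big).
\end{equation*}
\item[(b)] If $n\ge C_\varepsilon$ and $C_\varepsilon\log n\le K\le n^{1-\varepsilon}$, then
\begin{equation*}
F(x_{nK})-F(x^\ast)\ge\frac{\beta R^2}{K^2n^{\varepsilon}}.
\end{equation*}
\end{enumerate}
\end{theorem}

By (a), the one-pass formula of~\cite{ZZ} already fails for some $K=\cO(\log\log n)$. By (b), after $\cO_\varepsilon(\log n)$ passes the trivial bound $\beta R^2/2$ can be improved by a factor of at most $\widetilde\cO(n^\varepsilon)$. Neither effect is due to the number of steps alone: under RR, applying~\cite{ZZ} to the final pass bounds the error by $\widetilde\cO(1/n)$ for every $K$.

\begin{theorem}\label{thm:upper}
For all convex $\beta$-smooth losses with a common minimizer, all $n\ge2$ and all $K\ge1$,
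\begin{align}
\bbE[F(x_{nK})-F(x^\ast)]&\le C\beta R^2\,n^{-1+C(K/\log n)^{1/3}},\label{eq:last}\\
\frac1T\sum_{t=0}^{T-1}\bbE[F(x_t)-F(x^\ast)]&\le C\beta R^2\,\frac Kn.\label{eq:avg}
\end{align}
\end{theorem}

Let $\mathcal E(n,K)$ be the supremum of $\bbE[F(x_{nK})-F(x^\ast)]/(\beta R^2)$ over all such problems, in all dimensions.

\begin{corollary}\label{cor:main}
Let $n\to\infty$ with $K=n^{o(1)}$. Then $\mathcal E(n,K)=n^{-1+o(1)}$ if and only if $K=o(\log n)$. If $K/\log n\to\infty$, then $\mathcal E(n,K)=n^{-o(1)}$. Both statements remain true when the supremum is restricted to quadratic losses.
\end{corollary}

Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}. Section~\ref{sec:upper} proves Theorem~\ref{thm:upper} and the corollary, and Section~\ref{sec:conc} lists what remains open.

\section{Lower bound}\label{sec:lower}
We first describe the idea. The sampler can record the first index of the permutation, which we call the \textit{marker}. It then tries to place a particle on the indices just before the marker, since these end the pass. A particle moves only forward in the order, and it cannot detect the marker without reaching it.

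A particle at distance $S$ from the marker therefore sends a scout a distance of about $S/\ell$ ahead. Both then move at the same speed, and the particle stops when the scout reaches the marker. This takes $\cO(\ell^2)$ passes and divides the distance by $\ell$.

\subsection{Preliminaries}
Put $a=\min\{\alpha,1\}$. Let $V$ be a finite set with positive weights $\mu$ and a state $o$ of weight one. We work in $\bbR^V$ with the norm $\|x\|^2=\sum_\xi\mu(\xi)x(\xi)^2$, which is Euclidean after rescaling the coordinates.

Suppose that each $z\in[n]$ comes with a partition of $V$ into \textit{blocks}. Let $P_z$ replace $x$ on each block by its $\mu$-weighted mean. This is an orthogonal projection. Set
\begin{equation}\label{eq:loss}
f(x;z)=\frac{a}{2\eta}\|x-P_zx\|^2,\qquad x_0=\mathbf 1_{\{o\}},\qquad x^\ast=0.
\end{equation}
Since $\beta/2\le a/\eta\le\beta$, this is a $\beta$-smooth projection problem, with $R=1$.

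For a fixed $\pi$, define a Markov chain with $\xi_0=o$. At step $t$ it stays put with probability $1-a$. Otherwise it is redrawn from its block in the partition of $z_t$, with probabilities proportional to $\mu$. All probabilities in this section refer to this chain.

\begin{lemma}\label{lem:gibbs}
The SGD iterates for~\eqref{eq:loss} are $x_t(\xi)=\mathbb P(\xi_t=\xi)/\mu(\xi)$.
\end{lemma}
\begin{proof}
The identity holds at $t=0$. Redrawing within blocks turns a law with $\mu$-density $x$ into the law with density $P_zx$. Hence one step of the chain maps $x$ to $(1-a)x+aP_zx$, which equals $x-\eta\nabla f(x;z)$.
\end{proof}

A \textit{particle of mass} $M\ge1$ is either at an integer site or \textit{in flight}, denoted by $\diamond$. A \textit{sweep} visits the sites in decreasing order. When site $z$ is visited, a position in $\{z,\diamond\}$ is redrawn with probability $a$, with odds $1:M$ for $z$ against $\diamond$. Other positions do not change.

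\begin{lemma}\label{lem:particle}
A particle of mass $M\ge1$ has the following properties.
\begin{enumerate}
\item[(i)] When its site is visited, it takes off with probability at least $a/2$.
\item[(ii)] Suppose it is in flight and $1\le j\le bM$. It stays in flight for the next $j$ steps with probability at least $e^{-b}$. It lands at the $j$-th of them with probability at least $ae^{-b}/(2M)$.
\item[(iii)] If all integers are sites, its displacement in one sweep has mean $M$ and variance at most $4M^2/a$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\theta=a/(M+1)\ge a/(2M)$. The take-off probability is $M\theta$, and the flight length is geometric on $\{1,2,\dots\}$ with parameter $\theta$. This gives (i), and (ii) follows from $(1-\theta)^M\ge e^{-1}$. The displacement has mean $M\theta\cdot\theta^{-1}=M$ and second moment at most $M\theta\cdot2\theta^{-2}\le4M^2/a$.
\end{proof}

\subsection{The state space}
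Take integers $\ell\ge4$ and $L\ge1$, and define
\begin{equation*}
N=\lceil1280\,\ell^2/a\rceil,\qquad S_i=\frac{n}{5\ell^{i}},\qquad M_i=\frac{S_i}{N}.
\end{equation*}
We assume that
\begin{equation}\label{eq:cond}
S_{L-1}\ge N,\qquad K\ge6NL.
\end{equation}
In particular, $S_L\ge1$ and $M_i\ge1$ for $i<L$.

The set $V$ consists of $o$ and one copy of the states below for each $r\in[n]$. In copy $r$, the index $r$ is the marker and the other indices are the sites. We omit $r$ from the notation. For sites $v\ne w$ and $0\le i<L$, we have the states and weights
\begin{equation*}
\begin{aligned}
\mu(\sE(\diamond))&=1,&\qquad \mu(\sE(v))&=1/S_0,\\
\mu(\sA_i(v))&=1/S_i,& \mu(\sA_L(v))&=K/S_L,\\
\mu(\sB_i(v,\diamond))&=1/S_i,& \mu(\sB_i(v,w))&=1/(S_iS_{i+1}),\\
\mu(\sY(\diamond))&=1,& \mu(\sY(v))&=1/S_L.
\end{aligned}
\end{equation*}
There are also states $\sD_i(v,w)$ for $0\le i<L$, in which each argument is any site or $\diamond$. If $j$ of the two arguments equal $\diamond$, then
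\begin{equation*}
\mu(\sD_i(v,w))=\frac{N M_i^{\,j}}{S_iS_{i+1}}.
\end{equation*}
Thus $\mu(\sD_i(v,\diamond))=1/S_{i+1}$ for every site $v$. In $\sB_i$ and $\sD_i$, the second argument is the scout.

We now give the partition of an index $z$. In the copy $r=z$, where $z$ is the marker, its blocks and their weight ratios are, for all sites $v\ne w$,
\begin{equation*}
\begin{array}{ll}
\{o,\ \sE(\diamond)\},\quad\{\sE(v),\ \sA_0(v)\} & 1:1,\\[2pt]
\{\sB_i(v,w),\ \sD_i(v,w)\}\quad(i<L) & 1:N,\\[2pt]
\{\sD_i(v,\diamond),\ \sA_{i+1}(v)\}\quad(i<L-1)\qquad & 1:1,\\[2pt]
\{\sD_{L-1}(v,\diamond),\ \sA_L(v),\ \sY(v)\} & 1:K:1.
\end{array}
\end{equation*}
In each copy $r\ne z$, where $z$ is a site, its blocks are, for $i<L$ and sites $v\ne z$,
\begin{equation*}
\begin{array}{ll}
\{\sE(z),\ \sE(\diamond)\} & 1:S_0,\\[2pt]
\{\sA_i(z),\ \sB_i(z,\diamond)\} & 1:1,\\[2pt]
\{\sB_i(v,z),\ \sB_i(v,\diamond)\}\qquad & 1:S_{i+1},\\[2pt]
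\{\sY(z),\ \sY(\diamond)\} & 1:S_L.
\end{array}
\end{equation*}
In these copies, two states $\sD_i(\cdot,\cdot)$ with the same $i$ also share a block if they coincide once $z$ is identified with $\diamond$. The listed blocks are disjoint, and every remaining state is a block by itself.

Consequently, the arguments of $\sE$ and $\sY$ move as particles of masses $S_0$ and $S_L$. Away from $v$, the scout of $\sB_i(v,\cdot)$ has mass $S_{i+1}$. The weights of $\sD_i$ have product form, so each of its two arguments, viewed alone, is a particle of mass $M_i$.

\subsection{Trajectory estimate}
The construction does not depend on $\pi$. Now fix $\pi$ and consider the copy $r=\pi(1)$. Rename the site $\pi(t)$ as $n+1-t$. Each pass then consists of a marker step followed by a sweep through $n-1,\dots,1$. Put
\begin{equation*}
q=e^{-15}a^5.
\end{equation*}

\begin{lemma}\label{lem:stage}
Let $i<L$, and suppose that just after a marker step the chain is at $\sA_i(v)$ with $S_i\le v\le4S_i$. With probability at least $q$, one of the next $5N+1$ marker steps takes it to a state $\sA_{i+1}(v')$ with $S_{i+1}\le v'\le4S_{i+1}$.
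\end{lemma}
\begin{proof}
Write $S=S_i$, $s=S_{i+1}$ and $M=M_i$. Then $S=\ell s=NM$ and $M\le s/2$.

\textit{Sending the scout.} When $v$ is visited, the chain moves to $\sB_i(v,\diamond)$ with probability $a/2$. There are at least $s/2$ integers $w$ with
\begin{equation}\label{eq:gap}
2s\le v-w\le3s,
\end{equation}
and all are sites because $S-3s\ge1$. By Lemma~\ref{lem:particle}(ii), the scout lands on one of them with probability at least $ae^{-3}/4$. The next marker step moves the chain to $\sD_i(v,w)$ with probability at least $a/2$.

\textit{Moving together.} Consider the motion in $\sD_i$ with all integers as sites and with no marker steps. Let $(v_j,w_j)$ be the position after $j$ sweeps. Each coordinate is a random walk with the increments of Lemma~\ref{lem:particle}(iii). Let $G$ be the event that
\begin{equation*}
|v_j-(v-jM)|\le s/4\quad\text{and}\quad|w_j-(w-jM)|\le s/4\qquad\text{for all }j\le5N.
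\end{equation*}
Kolmogorov's maximal inequality, applied to each coordinate separately, gives
\begin{equation*}
\mathbb P(G^c)\le2\cdot\frac{5N\cdot4M^2/a}{s^2/16}=\frac{640\,\ell^2}{aN}\le\frac12.
\end{equation*}
Let $\tau$ be the first $j$ with $w_j\le0$. On $G$ we have $\tau\le5N$, because $w-5NM\le-S$. From $w_\tau\le0<w_{\tau-1}$ we also get
\begin{equation*}
-s/4-M\le w-\tau M\le s/4.
\end{equation*}
Together with~\eqref{eq:gap}, this shows that on $G$,
\begin{equation*}
s\le2s-s/2-M\le v_\tau\le3s+s/2\le4s.
\end{equation*}

Couple the actual chain with this motion. On $G$, both coordinates are at actual sites after each of the first $\tau-1$ sweeps. Each of the following marker steps uses fresh randomness and changes the state with probability at most $1/(N+1)$. Hence, with probability at least $e^{-5}/2$, the event $G$ occurs and none of these steps changes the state. In that case the scout is still in flight when sweep $\tau$ ends, and the chain is at $\sD_i(v_\tau,\diamond)$.

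\textit{Stopping.} The next marker step moves the chain to $\sA_{i+1}(v_\tau)$ with probability at least $a/2$. The product of the five probabilities above is at least $a^4e^{-8}/64\ge q$.
\end{proof}

\begin{corollary}\label{cor:prob}
Under~\eqref{eq:cond}, $\ \mathbb P(\xi_{nK}=\sY(\diamond))\ge q^{L+1}/K$.
\end{corollary}
\begin{proof}
The first step moves the chain from $o$ to $\sE(\diamond)$ with probability $a/2$. At least $S_0$ sites lie in $[S_0,4S_0]$, and the sweep has fewer than $5S_0$ steps. The particle therefore lands on one of these sites with probability at least $ae^{-5}/2$. The second marker step takes the chain to $\sA_0$ with probability $a/2$.

Apply Lemma~\ref{lem:stage} $L$ times, using the strong Markov property. With conditional probability at least $q^L$, the chain reaches a state $\sA_L(v)$ with $v\le4S_L$. It does so by pass $2+L(5N+1)\le K-1$.

Only marker steps affect $\sA_L(v)$, and each moves it with probability at most $2/(K+2)$. The chain waits there until pass $K$ with probability at least $e^{-2}$. The marker step of pass $K$ moves it to $\sY(v)$ with probability at least $a/(2K)$. In the final sweep, it takes off and stays in flight with probability at least $ae^{-4}/2$.

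Apart from $q^L$, these factors multiply to $a^5e^{-11}/(32K)\ge q/K$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
The state $\sY(\diamond)$ has the same weight as $o$, so Corollary~\ref{cor:prob} produces a large coordinate of $x_{nK}$. The next lemma converts it into a large loss.

\begin{lemma}\label{lem:loss}
If~\eqref{eq:cond} holds and $K\le(q^5\ell)^L$, then for every $\pi$,
\begin{equation*}
F(x_{nK})\ge\frac{\beta\,(q^5\ell)^L}{K^2n}.
\end{equation*}
\end{lemma}
\begin{proof}
Write $x=x_{nK}$ and work in the copy $r=\pi(1)$. By Lemma~\ref{lem:gibbs} and Corollary~\ref{cor:prob},
\begin{equation*}
p:=x(\sY(\diamond))\ge\frac{q^{L+1}}{K}\ge\ell^{-L},\qquad
\frac1{n-1}\sum_{z\ne r}x(\sY(z))\le\frac{S_L}{n-1}\le\frac p2.
\end{equation*}
For $z\ne r$, the block $\{\sY(z),\sY(\diamond)\}$ has weights $1/S_L$ and $1$. It contributes $(p-x(\sY(z)))^2/(S_L+1)$ to $\|x-P_zx\|^2$. By Jensen's inequality,
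\begin{equation*}
F(x)\ge\frac\beta4\cdot\frac{n-1}{n}\cdot\frac{(p/2)^2}{S_L+1}
\ge\frac{\beta p^2\ell^L}{16n}\ge\frac{\beta q^{2L+2}\ell^L}{16K^2n}.
\end{equation*}
Finally, $q^{2L+2}/16\ge q^{5L}$.
\end{proof}

For (a), take $\ell=\lceil e^2q^{-5}\rceil$, $m=\min\{K,\log n\}$ and $L=\lfloor m/(6N)\rfloor$. Then $N$ depends only on $\alpha$, and $\ell^L\le n^{1/6}$. If $C$ is large enough, the hypothesis $C\le K\le n^{1/C}$ implies $L\ge1$, condition~\eqref{eq:cond}, and $K^2\le e^{m/(6N)-2}$. Hence
\begin{equation*}
(q^5\ell)^L\ge e^{2L}\ge e^{m/(3N)-2}\ge K^2e^{m/(6N)},
\end{equation*}
and Lemma~\ref{lem:loss} gives (a).

For (b), fix an integer $\ell\ge q^{-10/\varepsilon}$, and let $L$ be the largest integer with $S_{L-1}\ge N$. For large $n$ we have $1\le L\le\log n$ and $\ell^L>n/(5N)$. Thus
\begin{equation*}
(q^5\ell)^L\ge\big(n/(5N)\big)^{1-\varepsilon/2}\ge n^{1-\varepsilon}.
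\end{equation*}
Lemma~\ref{lem:loss} applies whenever $6N\log n\le K\le n^{1-\varepsilon}$, which gives (b). In both cases $|V|=\cO(Ln^3)=\cO(n^3\log n)$.\qed

\section{Upper bound}\label{sec:upper}
Set $h_z=\eta(f(\,\cdot\,;z)-f(x^\ast;z))$ and $H=\frac1n\sum_zh_z$. Each $h_z$ is nonnegative, convex and $\alpha$-smooth, and SGD takes unit steps on these functions. We write $\|X\|_{L^2}=(\bbE\|X\|^2)^{1/2}$.

\subsection{Preliminary estimates}
Let $h$ be any $h_z$, and put $x^+=x-\nabla h(x)$. We use the standard inequalities
\begin{gather}
\|x^+-y^+\|^2+\frac{2-\alpha}{\alpha}\|\nabla h(x)-\nabla h(y)\|^2\le\|x-y\|^2,\label{eq:nonexp}\\
\|\nabla h(x)\|^2\le2\alpha h(x),\quad h(x^+)\le h(x),\quad h(x)\le2h(y)+\alpha\|x-y\|^2.\label{eq:smooth}
\end{gather}
In particular, $\|x_t-x^\ast\|\le R$ for all $t$. For a set $Z$ of indices, define
\begin{equation*}
\Phi(x,Z)=\inf_u\Big\{\|x-u\|^2+\sum_{z\in Z}h_z(u)\Big\}.
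\end{equation*}
The function $\sqrt{\Phi(\cdot,Z)}$ is $1$-Lipschitz, being an infimum of such functions. It does not depend on an ordering of $Z$, yet it controls a run through $Z$ in any order. The next lemma is a variant of~\cite[Lemma~3.2]{ZZ} with a free comparison point.

\begin{lemma}\label{lem:phi}
If $y_j=y_{j-1}-\nabla h_{z_j}(y_{j-1})$ for distinct $z_1,\dots,z_m$, then
\begin{equation*}
\|y_m-y_0\|^2+\sum_{j=1}^mh_{z_j}(y_{j-1})\le C\,\Phi(y_0,\{z_1,\dots,z_m\}).
\end{equation*}
Moreover, the SO iterates satisfy $\sum_{t=1}^T\big(h_{z_t}(x_{t-1})+\|x_t-x_{t-1}\|^2\big)\le CR^2$.
\end{lemma}
\begin{proof}
Let $\delta=\min\{1,2-\alpha\}$, $g=\nabla h(x)$ and $g'=\nabla h(u)$. Smoothness and convexity give $h(u)\ge h(x)+\langle g,u-x\rangle+\|g-g'\|^2/(2\alpha)$, so
\begin{equation*}
\|x^+-u\|^2-\|x-u\|^2\le2h(u)-2h(x)+\|g\|^2-\alpha^{-1}\|g-g'\|^2.
\end{equation*}
Use $\|g-g'\|^2\ge(1-\delta/2)\|g\|^2-(2/\delta)\|g'\|^2$, then $\alpha-1\le1-\delta$ and~\eqref{eq:smooth}. The result is
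\begin{equation*}
\|x^+-u\|^2+\delta h(x)\le\|x-u\|^2+(6/\delta)h(u).
\end{equation*}
Sum along the run, use $\|y_m-y_0\|^2\le2\|y_m-u\|^2+2\|y_0-u\|^2$, and take the infimum over $u$. For the second claim, sum over all $T$ steps with $u=x^\ast$ and apply~\eqref{eq:smooth}.
\end{proof}

\subsection{One-pass estimate}
We adapt Lemmas~3.7--3.11 of~\cite{ZZ}. The estimate will be iterated, so its logarithm must involve only the ratio of the two window lengths.

\begin{lemma}\label{lem:onepass}
Let $y_0,\dots,y_m$ be a run from a fixed point through a set $Z$ of $m$ indices in uniform random order. Let $Z'$ consist of the last $b$ indices, where $1\le b\le m/4$. Then
\begin{equation*}
\bbE\,\Phi(y_{m-b},Z')\le C\,\frac bm\log^3\Big(\frac mb\Big)\Phi(y_0,Z).
\end{equation*}
\end{lemma}
\begin{proof}
Denote the order by $z_1,\dots,z_m$. For $0\le j<m$, put
\begin{equation*}
A_j=\bbE\,h_{z_{j+1}}(y_j),\qquad\gamma_j=\|\nabla h_{z_{j+1}}(y_j)\|_{L^2}.
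\end{equation*}
By exchangeability, $\bbE\,h_{z_i}(y_j)=A_j$ for every $i>j$. Lemma~\ref{lem:phi}, with the comparison point $u=y_j$, gives
\begin{equation}\label{eq:disp}
\bbE\|y_{j+s}-y_j\|^2+\sum_{i=j}^{j+s-1}A_i\le CsA_j,\qquad j+s\le m.
\end{equation}
Let $(y^{(s)}_j)_{j\ge s}$ be the run that skips $z_1,\dots,z_s$, so that $y^{(s)}_s=y_0$. For $i>j$, the pair $(y_j^{(s)},z_i)$ has the law of $(y_{j-s},z_{j-s+1})$. Summing~\eqref{eq:nonexp} along the two runs, and using~\eqref{eq:disp} and the triangle inequality in $L^2$, we obtain
\begin{equation}\label{eq:skip}
\bbE\|y_j-y_j^{(s)}\|^2\le CsA_0,\qquad\sum_{j=s}^{m-1}(\gamma_j-\gamma_{j-s})^2\le CsA_0.
\end{equation}

Let $\bar A_l$ and $\Gamma_l^2$ be the means of $A_j$ and $\gamma_j^2$ over the last $l$ values of $j$. If $l>m/2$, both are at most $CA_0$, by~\eqref{eq:disp} and~\eqref{eq:smooth}. If $l\le m/2$, let $\bar A_l'$ and $(\Gamma_l')^2$ be the means over the preceding $l$ values.

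Taking $s=l$ in~\eqref{eq:skip} gives $\Gamma_l\le\Gamma_l'+C\sqrt{A_0}$. Since $\Gamma_{2l}\ge\min\{\Gamma_l,\Gamma_l'\}$, also $\Gamma_l\le\Gamma_{2l}+C\sqrt{A_0}$. Repeated doubling yields
\begin{equation*}
\Gamma_l^2\le C\log^2(2m/l)A_0.
\end{equation*}

Next, for $1\le s\le l\le m/2$, take $u=y^{(s)}_{m-l}$. By convexity,
\begin{equation*}
\|y_{j+1}-u\|^2\le\|y_j-u\|^2+\|\nabla h_{z_{j+1}}(y_j)\|^2+2h_{z_{j+1}}(u)-2h_{z_{j+1}}(y_j).
\end{equation*}
Summing over the last $l$ steps and using~\eqref{eq:skip} gives $\bar A_l\le A_{m-l-s}+\Gamma_l^2/2+CA_0$. Average over $s$ and use $\bar A_{2l}=(\bar A_l+\bar A_l')/2$ to get $\bar A_l\le\bar A_{2l}+C\log^2(2m/l)A_0$. Doubling again,
\begin{equation*}
\bar A_l\le C\log^3(2m/l)A_0,\qquad 1\le l\le m.
\end{equation*}

After conditioning on $z_1,\dots,z_j$, the same argument applies to the rest of the run. Thus $A_0$ may be replaced by $A_j$ for any $j\le m-l$. Take $l=2b$, average over $0\le j\le m/2$, and apply Lemma~\ref{lem:phi}:
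\begin{equation*}
\bar A_{2b}\le\frac Cm\log^3(m/b)\,\Phi(y_0,Z).
\end{equation*}
Some $j$ with $m-2b\le j<m-b$ has $A_j\le2\bar A_{2b}$. With $u=y_j$ in the definition of $\Phi$, inequality~\eqref{eq:disp} gives $\bbE\,\Phi(y_{m-b},Z')\le CbA_j$.
\end{proof}

\subsection{Trajectory comparison}\label{sec:comp}
Let $Z_m$ be the set of the last $m$ entries of $\pi$, and define
\begin{equation*}
\phi_k(m)=\big(\bbE\,\Phi(x_{kn-m},Z_m)\big)^{1/2}.
\end{equation*}
Taking $u=x^\ast$ shows that $\phi_k(m)\le R$.

\begin{lemma}\label{lem:rec}
For $4\le4b\le m\le n$ and $1\le k\le K$,
\begin{equation*}
\phi_k(b)\le C\Big(\frac bm\log^3\frac mb\Big)^{1/2}\phi_k(m)+C\sum_{j<k}\phi_j(m).
\end{equation*}
\end{lemma}
\begin{proof}
Obtain $\pi'$ from $\pi$ by independently reshuffling the last $m$ entries, and let $x'$ be its SO trajectory. In pass $j$, the first $n-m$ steps do not increase the distance between $x$ and $x'$. The last $m$ steps increase it by at most the sum of the two displacements. Each displacement has $L^2$ norm at most $C\phi_j(m)$, by Lemma~\ref{lem:phi}. Hence
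\begin{equation*}
\|x_{kn-m}-x'_{kn-m}\|_{L^2}\le C\sum_{j<k}\phi_j(m).
\end{equation*}
Start a run $y$ at $y_0=x'_{kn-m}$ and follow the last $m$ entries of $\pi$. By~\eqref{eq:nonexp}, $\|x_{kn-b}-y_{m-b}\|\le\|x_{kn-m}-y_0\|$. Since $\sqrt\Phi$ is $1$-Lipschitz,
\begin{equation*}
\phi_k(b)\le\big(\bbE\,\Phi(y_{m-b},Z_b)\big)^{1/2}+C\sum_{j<k}\phi_j(m).
\end{equation*}
Given $\pi'$, both $y_0$ and $Z_m$ are fixed, and $y$ visits $Z_m$ in uniform order. Lemma~\ref{lem:onepass} therefore applies conditionally. It remains to note that $\bbE\,\Phi(y_0,Z_m)=\phi_k(m)^2$.
\end{proof}

To pass from one component to the full objective, put
\begin{equation*}
\Delta_i=\sum_{k=1}^K\|x_{(k-1)n+i}-x_{(k-1)n+i-1}\|_{L^2}.
\end{equation*}
The Cauchy--Schwarz inequality and Lemma~\ref{lem:phi} give $\sum_i\Delta_i^2\le CKR^2$.

\begin{lemma}\label{lem:swap}
For every $t\le T$ and $i\in[n]$,
\begin{equation*}
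\bbE\,H(x_t)\le2\,\bbE\,h_{\pi(i)}(x_t)+C\Delta_i^2+CKR^2/n.
\end{equation*}
\end{lemma}
\begin{proof}
Let $x'$ be the trajectory for $\pi$ with positions $i$ and $j$ exchanged. Only the steps at these two positions can increase the distance to $x$, so $\|x_t-x_t'\|_{L^2}\le2(\Delta_i+\Delta_j)$. The pair $(\pi(j),x_t')$ has the law of $(\pi(i),x_t)$. By~\eqref{eq:smooth},
\begin{equation*}
\bbE\,h_{\pi(j)}(x_t)\le2\,\bbE\,h_{\pi(i)}(x_t)+4\alpha(\Delta_i+\Delta_j)^2.
\end{equation*}
Now average over $j$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:upper} and Corollary~\ref{cor:main}}
Recall that $F-F(x^\ast)=(\beta/\alpha)H$. For~\eqref{eq:avg}, apply Lemma~\ref{lem:swap} with $i$ equal to the position of step $t+1$ in its pass. Then average over $t$ and use Lemma~\ref{lem:phi}.

For~\eqref{eq:last}, take an integer $\ell\ge4$ and set $L=\lfloor\log n/\log\ell\rfloor$. Define
\begin{equation*}
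\Sigma_i=\sum_{k=1}^K\ell^{-k/2}\phi_k(\ell^{L-i}),\qquad 0\le i\le L.
\end{equation*}
Since $\sum_{k>j}\ell^{-k/2}\le2\ell^{-(j+1)/2}$, we have $\Sigma_0\le2R\ell^{-1/2}$, and Lemma~\ref{lem:rec} gives
\begin{equation*}
\Sigma_{i+1}\le C\ell^{-1/2}(\log\ell)^{3/2}\,\Sigma_i.
\end{equation*}
Because $\ell^{L+1}>n$, it follows that
\begin{equation*}
\Big(\sum_{k=1}^K\phi_k(1)\Big)^2\le\ell^K\Sigma_L^2\le\frac{4R^2}{n}\,\ell^K(C\log^3\ell)^L.
\end{equation*}
Lemma~\ref{lem:phi} with $m=1$, together with~\eqref{eq:smooth}, shows that
\begin{equation*}
\Delta_n\le C\sum_{k=1}^K\phi_k(1),\qquad\bbE\,h_{\pi(n)}(x_T)\le\bbE\,h_{\pi(n)}(x_{T-1})\le C\phi_K(1)^2.
\end{equation*}
By Lemma~\ref{lem:swap} with $i=n$, and since $K\le\ell^K$,
\begin{equation*}
\bbE\,H(x_T)\le\frac{CR^2}{n}\,\ell^K(C\log^3\ell)^L.
\end{equation*}
Let $\kappa=K/\log n$. If $\kappa\ge1$, then~\eqref{eq:last} follows from $F(x_T)-F(x^\ast)\le\beta R^2/2$. Otherwise, choose $\ell=\lceil\exp(2\kappa^{-2/3})\rceil$. Then
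\begin{equation*}
K\log\ell\le3\kappa^{1/3}\log n,\qquad L\log(C\log^3\ell)\le\frac{C\log n}{\sqrt{\log\ell}}\le C\kappa^{1/3}\log n,
\end{equation*}
which proves~\eqref{eq:last}.\qed

\medskip
For the corollary, the identical scalar losses $x^2/(4\eta T)$ are $\beta$-smooth for large $T$ and give $\mathcal E(n,K)\ge1/(16\alpha T)=n^{-1-o(1)}$. If $K=o(\log n)$, this matches~\eqref{eq:last}. If $K/\log n$ stays bounded below along a subsequence, Theorem~\ref{thm:lower}(a) gives $\mathcal E(n,K)\ge n^{-1+c}$ along it, for some $c>0$. If $K/\log n\to\infty$, then Theorem~\ref{thm:lower}(b) eventually applies for every $\varepsilon$, while $\mathcal E(n,K)\le1/2$ always holds. All the examples used are quadratic.\qed

\section{Conclusion}\label{sec:conc}
Up to a factor $n^{o(1)}$, the one-pass last-iterate guarantee extends to $o(\log n)$ passes with a single shuffle and no further. Beyond that scale, the worst-case error can return to $n^{-o(1)}$, even for projections onto subspaces and even for the best fixed order. Averaging or reshuffling prevents this. Our bounds leave open the exact exponent when $K/\log n$ tends to a positive constant. The examples use losses of high rank and a fixed value of $\eta\beta$, so they do not settle the case of rank-one losses or of stepsizes that shrink with $n$.

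\end{document}
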